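# A Capacity Limit for Memory Recall with Unpredictable Associations

Claude

*Autonomous unpublished manuscript*

## Abstract

In the associative search model of free recall, a random symmetric similarity matrix yields on average $\sqrt{3\pi L/2}$ out of $L$ items. We prove that this value is optimal in a wide class of matrices. Let the similarities of different pairs of items be independent, with arbitrary continuous distributions, so that categories, hubs and asymmetric associations are all allowed. Suppose that, for every $k$, no item is among the $k$ strongest associates of another with probability above $k\theta$. If $\theta=o(L^{-1/2})$, the number of recalled items is asymptotically dominated in distribution by that of the random symmetric model, and this condition on $\theta$ is sharp. If $\theta=o((L\log L)^{-1/2})$, its mean is at most $(1+o(1))\sqrt{3\pi L/2}$. When $\theta$ and all association probabilities are of order $1/L$, we find the limiting distribution exactly. The optimum is then attained if and only if asymptotically half of the items belong to mutually strongest pairs.

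Keywords: Free recall, Associative search, Capacity, Random graphs, Birthday problem

---

People asked to recall a long random list retrieve only a small part of what they have stored. Naim et al. (2020) described this as a deterministic search on a matrix $S$ of similarities between $L$ items. Each item cues the one most similar to it, except that the search may not step straight back. Once a transition is repeated, the search is periodic and finds nothing new. For a symmetric matrix whose entries are otherwise independent and identically distributed, they found that the number $R$ of recalled items obeys

$$\mathbb E R\approx\sqrt{3\pi L/2}.\tag{1}$$

With $L$ taken as the number of items remaining in memory, Eq. (1) matched their experiments without any fitting. They asked why so simple a model succeeds, and which of its features matter.

Real associations are neither identically distributed nor symmetric, and it is not clear in which direction such structure should move Eq. (1). Symmetry alone improves recall by a factor $\sqrt3$ over a fully random matrix, because it prevents some returns to earlier items and makes others harmless. A better designed matrix might strengthen these effects. We show that it cannot, as long as individual associations remain unpredictable.

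We keep the recall rule and make two assumptions about the matrix:

- The pairs $(S_{xy},S_{yx})$, $x<y$, are independent of one another.
- Every entry has a continuous distribution.

Different pairs may have different laws, and the two entries of a pair may depend on each other in any way. An example is any fixed semantic matrix plus continuous noise that is independent across pairs.

Write $\operatorname{top}(x)$ for the strongest associate of $x$, the item $y\ne x$ maximizing $S_{xy}$, and put $P(x,y)=\mathbb P(\operatorname{top}(x)=y)$. Recall starts at any prescribed item and first moves to its strongest associate. Define the *predictability* $\theta$ and the *reciprocity* $r$ by

$$\theta=\max_{x\ne y,\;k\ge1}\frac{\mathbb P(y\text{ is among the }k\text{ strongest associates of }x)}{k},\qquad r=\frac1L\sum_x\mathbb P\big(\operatorname{top}(\operatorname{top}(x))=x\big).$$

Always $\theta\ge 1/(L-1)$ and $r\le\frac12+\theta$. The model behind Eq. (1) has $\theta=1/(L-1)$ and $r\to\frac12$. Limits are taken as $L\to\infty$, and the law of $S$ may depend on $L$ arbitrarily.

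**Theorem 1 (capacity).** *Under the two assumptions above, let $\eta=\frac13+\frac18(1-2r)_+^2$.*

*(a) If $\theta\sqrt L\to0$, then for every $t>0$,*

$$\mathbb P(R>t\sqrt L)\le e^{-\eta t^2/2}+o(1)\le e^{-t^2/6}+o(1).\tag{2}$$

*(b) If $\theta\sqrt{L\log L}\to0$, then*

$$\mathbb ER\le(1+o(1))\sqrt{\frac{\pi L}{2\eta}}\le(1+o(1))\sqrt{\frac{3\pi L}{2}}.\tag{3}$$

No symmetry, regularity, connectivity or mixing is assumed.

We outline the mechanism here; complete proofs are in the Supplemental Material. Begin with the ordinary birthday problem. If item $y$ is drawn $a(y)$ times on average in $m$ draws, the expected number of coincidences is about $\frac12\sum_ya(y)^2\ge m^2/(2L)$. Uniform sampling is therefore optimal.

In recall, whether a return is possible and whether it ends the search both depend on the strengths of earlier transitions. Let $F_x$ be the distribution function of the maximum of row $x$, and call $U_{xy}=-\log F_x(S_{xy})$ the *rank* of $y$ in that row. Strong associates have small ranks, and the smallest rank in a row is exponential with mean 1. For a vector $a$ define

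$$q(x,y,s)=\mathbb P(\operatorname{top}(x)=y,\ U_{yx}>s),\qquad b_a(y,s)=\sum_xa(x)q(x,y,s),\qquad \|b\|_*^2=\sum_y\int_0^\infty b(y,s)^2e^{-s}ds.\tag{4}$$

Suppose that $y$ was first left along an entry of rank $s$. A newly recalled item can lead back to $y$ only if its rank in row $y$ exceeds $s$. The search then repeats its old exit if the original predecessor of $y$ also has rank above $s$. The two arrivals obey the same condition, so the expected number of fatal coincidences is about $\frac12\|b_a\|_*^2$.

This quantity can be far smaller than $\frac12\sum_y a(y)^2$ for a general vector $a$. However, an item is left as often as it is entered, so $a\approx aP$. Our central inequality says that every nonnegative $a$ with $a=aP$ and total mass $m$ satisfies

$$\|b_a\|_*^2\ \ge\ \eta\,\frac{m^2}{L}-\theta\sum_ya(y)^2 .\tag{5}$$

Whatever an uneven matrix gains by making returns harmless, it loses by concentrating its traffic.

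For sufficiently even matrices the same expression gives the exact answer. Call the ensemble *flat* if $\theta\le A/L$ and $P(x,y)\ge1/(AL)$ for all $x\ne y$, with $A$ independent of $L$.

**Theorem 2 (exact law).** *For a flat ensemble, let $\mu$ be the stationary distribution of $P$ and let $h=L\|b_\mu\|_*^2$. Then for every $t>0$,*

$$\mathbb P(R>t\sqrt L)=e^{-ht^2/2}+o(1),\qquad \mathbb ER=(1+o(1))\sqrt{\frac{\pi L}{2h}}.\tag{6}$$

*Moreover, $\mathbb ER\sim\sqrt{3\pi L/2}$ if and only if $r\to\frac12$. This holds in particular when $S$ is symmetric and all its row maxima have the same distribution.*

Both bounds of Theorem 1 are therefore attained. For another example, let all entries be uniform on $[0,1]$, with the two entries of a pair equal with probability $p$ and independent otherwise. Then $(L-1)q(x,y,s)=pe^{-s}+(1-p)e^{-s/(L-1)}$, so $h\to1-p+p^2/3$. This joins the random mapping value $\sqrt{\pi L/2}$ (Harris, 1960) to Eq. (1).

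The limit can be exceeded once $\theta$ is of order $L^{-1/2}$, even by symmetric matrices. Divide $L=Mn$ items into groups $C_1,\dots,C_M$ of size $n$. Let $S_{xy}=S_{yx}$ be uniform on $(k,k+1)$ for $x\in C_k$, $y\in C_{k+1}$, and uniform on $(0,1)$ for all other pairs. Then $\theta=1/n$. Recall started in $C_1$ passes through all the groups in order, so

$$R\ge M=\theta L.\tag{7}$$

If $\theta\sqrt L\to c$ for any $c>0$, Eq. (2) fails for $t<c$. For large $c$, Eq. (3) fails too.

## Discussion

Within the class of Theorem 1(b), Eq. (1) is the largest possible average recall. Among flat ensembles, reciprocity alone decides whether it is reached, and identical distributions are not needed. People with very different category structures could thus obey the same law. The theorems also give a testable consequence: a model in this class that reproduces Eq. (1) must have about half of its items in mutually strongest pairs. Doing better requires predictable associations, as in the chain behind Eq. (7). This is in keeping with the ordered recall strategies of practiced participants (Romani et al., 2016).

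The search model is due to Romani et al. (2013). For the random symmetric matrix, Terçariol and Martinez (2008) had studied the same process as a "tourist walk". Using large-$L$ approximations, they obtained the return probability $1/(2L)$, the trapping probability $2/3$ and the tail $e^{-t^2/6}$, so that special case of Theorem 2 is their formula. Katkov and Tsodyks (2022) compared the distribution of $R$ with data. Katkov et al. (2015) found that easily recalled items suppress the others, which is one instance of the loss that Eq. (5) describes.

Counting coincidences by a sum of squares is classical (see Camarri and Pitman, 2000). Birthday bounds are also known for Markov chains (Kim et al., 2010) and for non-backtracking random walks (Bencs et al., 2026; Dozier, 2026). These concern the first self-intersection of a walk with fresh random choices. Recall is constrained by its earlier choices and can survive a self-intersection, so they do not bound $R$. We know of no earlier result that optimizes recall over similarity matrices.

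Our results are asymptotic, and they require independence across pairs. They do not cover noise-free overlaps between finite neuronal patterns. The condition in Theorem 1(b) is a factor $\sqrt{\log L}$ stronger than the sharp one in part (a), and we do not know whether this factor is needed. Finally, some connectivity is needed in Theorem 2, since two separate random symmetric blocks have $r\to\frac12$ but recall stays in one of them.

---

# Supplemental material

## Methods

### Recall model in terms of ranks

Sums over pairs exclude the diagonal, $\|\cdot\|$ is the Euclidean norm, and $(aP)(y)=\sum_xa(x)P(x,y)$.

Put $\Lambda_{xy}(u)=-\log\mathbb P(U_{xy}>u)$. The entries of a row are independent and their smallest rank is exponential, so $\sum_y\Lambda_{xy}(u)=u$. Each $\Lambda_{xy}$ is nondecreasing, and hence Lipschitz. Thus $U_{xy}$ has a density on $[0,\infty)$, possibly together with an atom at $\infty$, and these densities sum over $y$ to at most 1. Finite ranks in a row are almost surely distinct.

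Let $W_{xy}=\mathbb P(\operatorname{top}(x)=y\mid U_{xy},U_{yx})$. For $f\ge0$ with $f(\infty)=0$,

$$\sum_y\mathbb Ef(U_{xy})\le\int_0^\infty f(u)\,du,\qquad\sum_y\mathbb E[W_{xy}f(U_{xy})]=\int_0^\infty e^{-u}f(u)\,du.\tag{S1}$$

If $U_{xy}=\infty$, then $W_{xy}=0$. If $U_{xy}=u<\infty$, then $W_{xy}$ is the probability that the other ranks in the row exceed $u$. On that event either the whole row exceeds $u$ or $y=\operatorname{top}(x)$. Hence

$$e^{-U_{xy}}\le W_{xy}\le e^{-U_{xy}}+\theta.\tag{S2}$$

Two rows are independent given their common pair, so

$$Lr=\sum_{x,y}\mathbb E[W_{xy}W_{yx}]\le\sum_{x,y}\mathbb EW_{xy}^2\le L\left(\tfrac12+\theta\right).\tag{S3}$$

By (S1) and Markov's inequality, with probability at least $\frac12$ fewer than $2u$ items other than $y$ have rank at most $u$ in row $x$. This event is independent of $U_{xy}$. If also $U_{xy}\le u$, then $y$ is among the $\lceil2u\rceil$ strongest associates of $x$. Therefore

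$$\mathbb P(U_{xy}\le u)\le4\theta(1+u).\tag{S4}$$

Set $u_*=3\log L$ and $\rho=4\theta(1+u_*)$. Wherever these are used, $L$ is large and $\rho\le\frac14$. The second smallest rank of row $x$ exceeds $u_*$ with probability

$$e^{-u_*}\Big(1+\sum_y\big(e^{\Lambda_{xy}(u_*)}-1\big)\Big)\le L^{-3}(1+2u_*).$$

Recall uses only the two best entries of each row. Thus

$$\mathbb P(\text{recall ever uses a rank above }u_*)\le1/L.\tag{S5}$$

### The central inequality

**Lemma 1.** *For every nonnegative vector $a$ with sum $m$,*

$$\|b_a\|_*^2\ge\max\Big\{\frac{\eta m^2}{L},\frac{\|a\|^2}{6}\Big\}-\|a\|\,\|a-aP\|-\theta\|a\|^2.$$

*Proof.* By homogeneity take $m=L$. Put $X=\|a-\mathbf 1\|/\sqrt L$, so that $\|a\|^2=L(1+X^2)$. Write $b=b_a$ and $\psi=-\partial b/\partial s$. If $g_{yx}$ is the density of $U_{yx}$, then

$$\psi(y,s)=\sum_xa(x)\,\mathbb E[W_{xy}\mid U_{yx}=s]\,g_{yx}(s).$$

Integrating the derivative of $b^2e^{-s}$ gives $b(y,0)^2=\int(b^2+2b\psi)e^{-s}ds$. Since $b(\cdot,0)=aP$, this yields the identity

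$$2\|b\|_*^2=\|aP\|^2-\|\psi\|_*^2+\|b-\psi\|_*^2.\tag{S6}$$

We first bound $\|\psi\|_*$ from above. As $\sum_xg_{yx}\le1$, the Cauchy–Schwarz inequality gives

$$\|\psi\|_*^2\le\sum_{x,y}\mathbb E\big[(a(x)W_{xy})^2e^{-U_{yx}}\big].$$

To separate the two ranks of a pair, define $\varphi(p)=2p^2/3$ for $0\le p\le1$ and $\varphi(p)=p-1/(3p)$ for $p>1$. Maximizing over $\lambda$ shows that

$$p^2\lambda\le\lambda^3/3+p\,\varphi(p)\qquad(p\ge0,\ 0\le\lambda\le1).$$

Apply this with $p=a(x)W_{xy}$ and $\lambda=e^{-U_{yx}}$. By (S1), the terms $\lambda^3/3$ contribute at most $L/9$. The function $\varphi$ is increasing and $\frac43$-Lipschitz, so (S2) and (S1) give

$$\sum_y\mathbb E\big[a(x)W_{xy}\,\varphi(a(x)W_{xy})\big]\le\int_0^{a(x)}\varphi(p)\,dp+\tfrac43\theta a(x)^2.$$

Using $\int_0^1\varphi=\frac29$, $\varphi(1)=\frac23$ and the Lipschitz bound again,

$$\int_0^{a(x)}\varphi(p)\,dp\le\tfrac29+\tfrac23(a(x)-1)+\tfrac23(a(x)-1)^2.$$

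The linear terms sum to zero. Hence

$$\|\psi\|_*^2\le\tfrac13L+\tfrac23LX^2+\tfrac43\theta\|a\|^2.\tag{S7}$$

Next we bound $\|b-\psi\|_*$ from below. Let $\gamma(x)=\sum_y\mathbb E[W_{xy}e^{-U_{yx}}]\in[0,1]$. By (S2) and (S3), $\sum_x\gamma(x)\le Lr$. Integration by parts gives

$$\sum_y\int(b-\psi)e^{-s}ds=L-2\sum_y\int\psi e^{-s}ds=\sum_xa(x)(1-2\gamma(x))\ge L(1-2r-X).$$

By Cauchy–Schwarz, $\|b-\psi\|_*^2\ge L(1-2r-X)_+^2$.

Insert both bounds in (S6), and use $\|aP\|^2\ge\|a\|^2-2\|a\|\|a-aP\|$:

$$\|b\|_*^2\ge L\Big[\tfrac13+\tfrac16X^2+\tfrac12(1-2r-X)_+^2\Big]-\|a\|\|a-aP\|-\theta\|a\|^2.$$

The bracket is at least $(1+X^2)/6$. Its minimum over $X\ge0$ is $\eta$, attained at $X=\frac34(1-2r)_+$. ∎

### Exploring the matrix

We reveal the matrix only as recall needs it. Each row $x$ has a threshold $\tau_x$, initially 0. To leave $x$, raise $\tau_x$ just far enough that some item $y$ other than the predecessor has $U_{xy}\le\tau_x$. Move to the best such $y$ and expose both ranks of the pair $\{x,y\}$. Given the history, the unexposed pairs are independent, each conditioned only on $U_{xy}>\tau_x$ and $U_{yx}>\tau_y$.

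Let $z_1,z_2,\dots$ be the distinct items in order of recall, and put

$$Z_m=\{z_1,\dots,z_m\},\qquad p_m=\sum_{y\in Z_m}P(z_m,y).$$

*Round $m$* lasts from the first arrival at $z_m$ to the first arrival at $z_{m+1}$, and $\mathcal F_m$ is the history at its start. We stop as soon as a transition repeats or a threshold exceeds $u_*$, and call that round *final*. At the start of round $m$, the only exposed pair containing $z_m$ is the one with its predecessor $w$ (there is none if $m=1$).

We compare the first transition of round $m$ with a *proposal* $(Y_m,u_m,v_m)$. Given $\mathcal F_m$ and $z_m=x$, the proposal has the unconditional law of

$$\big(\operatorname{top}(x),\ U_{x,\operatorname{top}(x)},\ U_{\operatorname{top}(x),x}\big).$$

In particular $u_m$ is exponential with mean 1. The proposal is *admissible* if $Y_m\ne w$ and $v_m>\tau_{Y_m}$. It is *followed* if the actual transition has the same target and the same two ranks.

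**Lemma 2.** *The proposals can be coupled with the exploration so that, given $\mathcal F_m$:*

*(i) the proposal is admissible but not followed with probability at most $2\rho p_m$;*

*(ii) the probability that it is inadmissible and the actual transition enters $Z_m$ with rank at most $u_*$ is at most $2m^2\rho^2+L^{-3}$.*

*Proof.* Let $x=z_m$. Draw independent unconditioned copies $(\tilde U_{xy},\tilde U_{yx})$ for all $y\ne x$, and read the proposal from them. For $y\ne w$, use the copy as the actual pair if $\tilde U_{yx}>\tau_y$. Otherwise replace it by an independent sample from the conditioned law. This produces the correct law. A replacement occurs only for $y\in Z_m$, with probability at most $\rho$, and its law is at most twice the unconditioned law.

An admissible proposal is followed unless some replacement at $y$ has rank below $\min_{k\ne y}\tilde U_{xk}$. For each $y$ this has probability at most $2\rho P(x,y)$, which proves (i).

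In case (ii), either $u_m>u_*$, which has probability $L^{-3}$, or there are $y,y'\in Z_m$ such that the copy at $y$ and the actual entry at $y'$ both have rank at most $u_*$. If $y=y'$, the actual entry is a replacement. Each choice of $y,y'$ has probability at most $2\rho^2$.

From this construction we keep only the joint law of the proposal and the actual transition. We generate the proposal from its conditional law given that transition, using independent randomness. Adding the proposals to the history then leaves the law of the unexposed pairs unchanged. ∎

Call round $m$ *regular* if $Y_m\notin Z_m$ and the proposal is followed. By Lemma 2, a round is irregular with conditional probability at most $2p_m$.

Call a visited item $y$ a *trap* if its first exit led to $\operatorname{top}(y)$. Let $E_m$ be the event that the proposal is admissible and $Y_m$ is a trap. Then

$$H_m:=\mathbb P(E_m\mid\mathcal F_m)=\sum_{\text{traps }y\ne w}q(z_m,y,\tau_y).$$

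Call the round *fatal* if $E_m$ occurs and the proposal is followed. In that case $z_m\ne\operatorname{top}(Y_m)$, so the first exit from $Y_m$ is repeated and $R=m$. By Lemma 2,

$$\mathbb P(\text{round }m\text{ is fatal}\mid\mathcal F_m)\ge H_m-2\rho p_m.\tag{S8}$$

### Estimates along the trajectory

We use two standard martingale bounds. The first goes back to Freedman (1973).

**Lemma 3.** *Let $0\le X_n\le\beta$ be adapted, with conditional means $\bar X_n$ given the past, and let $0<\varepsilon\le1$. Each of*

$$\sup_m\sum_{n\le m}\big(X_n-(1+\varepsilon)\bar X_n\big),\qquad\sup_m\sum_{n\le m}\big((1-\varepsilon)\bar X_n-X_n\big)$$

*exceeds $\beta s/\varepsilon$ with probability at most $e^{-s}$.*

*Proof.* We have $e^{\pm\varepsilon X_n/\beta}\le1+(e^{\pm\varepsilon}-1)X_n/\beta$ and $e^{\pm\varepsilon}-1\le\pm\varepsilon+\varepsilon^2$. So the exponential of $\varepsilon/\beta$ times either sum is a supermartingale, and the maximal inequality applies. ∎

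The second is Theorem 3.5 of Pinelis (1994). A martingale in a separable Hilbert space, started at 0 and with increments of norm at most $\beta$, satisfies

$$\mathbb P\Big(\max_{n\le T}\|M_n\|\ge s\Big)\le2e^{-s^2/(2T\beta^2)}.\tag{S9}$$

Fix $0<\delta\le\frac12$, $K\ge1$ and a positive integer $T\le K\sqrt L$. Assume that $\alpha=K\theta\sqrt L$ is sufficiently small in terms of $\delta$. Since $\theta\ge1/L$,

$$T\theta\le\alpha,\qquad K\sqrt\theta\le\alpha,\qquad L\ge\alpha^{-2},\qquad\rho=O(\alpha).$$

In this subsection, constants in $O(\cdot)$ are absolute and those in $O_\delta(\cdot)$ depend only on $\delta$.

Let $\sigma$ be the first $m$ such that $m=T$, or round $m$ is final, or $\|\sum_{n\le m}P(z_n,\cdot)\|\ge K$. We play only the rounds $m\le\sigma$. Let $\nu$ be the indicator of $Z_\sigma$ and put $a=\nu P$. Then $a$ has sum $\sigma$, and

$$\|a\|\le2K,\qquad b_\nu(y,s)\le a(y).$$

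If rounds $n$ and $n+1$ are regular, then $z_{n+1}$ is a trap exactly when $u_{n+1}<v_n$. Call such a trap *good* if also $u_{n+1}\le1/\delta$. A good trap is *spoiled* once its threshold exceeds $u_{n+1}+\delta$. Let $N$ be the number of irregular rounds and $N'$ the number of spoiled traps.

**Lemma 4.** *With probability at least $1-9e^{-K^2}$, all of the following hold:*

$$N=O(K^2),\qquad N'=O_\delta(K^2),\tag{S10}$$

$$\|a-aP\|+\|b_\nu-b_a\|_*=O(K\sqrt\alpha),\tag{S11}$$

$$\sum_{m\le\sigma}(H_m-2\rho p_m)\ge\tfrac12\|b_a\|_*^2-6\delta K^2-O_\delta(\sqrt\alpha\,K^2).\tag{S12}$$

*Proof. Step 1: sums over the past.* Define

$$\xi_n(x)=\mathbf 1\{u_{n+1}<v_n,\ u_{n+1}\le1/\delta\}\;q(x,Y_n,u_{n+1}+\delta),$$

$$\kappa(x',x)=\sum_y\int_\delta^{1/\delta}q(x',y,s)\,q(x,y,s)\,e^{-s}ds.$$

Here $u_{\sigma+1}$ is an extra independent exponential variable. Both quantities lie in $[0,\theta]$. Since $q$ is nonincreasing in $s$,

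$$\mathbb E[\xi_n(x)\mid\mathcal F_n]=\sum_y\int_0^{1/\delta}q(z_n,y,s)\,q(x,y,s+\delta)\,e^{-s}ds\ge\kappa(z_n,x).$$

For $m\le\sigma$, let $D_m(x)$ be the largest of the numbers

$$\sum_{n<k}\Big[P(x,Y_n)-2\big\langle P(x,\cdot),P(z_n,\cdot)\big\rangle\Big],\qquad\sum_{n<k-1}\big[(1-\delta)\kappa(z_n,x)-\xi_n(x)\big],\qquad1\le k\le m.$$

Then $D_m$ is $\mathcal F_m$-measurable, $0\le D_m\le\alpha$, and $D_m\le D_{m+1}\le D_m+\theta$. Apply Lemma 3 to the first sum. Apply it also to the even and odd terms of the second sum separately, because $\xi_n$ involves two rounds. For each fixed $x$ this gives

$$\mathbb P\big(D_\sigma(x)>2\theta s/\delta\big)\le3e^{-s}.$$

We need to control this error at the items actually visited, which depend on the past. For $j=2K^2$, Jensen's inequality gives

$$\mathbb E\|D_\sigma\|^j\le L^{j/2}\max_x\mathbb ED_\sigma(x)^j\le3\big(2j\theta\sqrt L/\delta\big)^j.$$

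So $\|D_\sigma\|\le11K\alpha/\delta$, except with probability $3e^{-K^2}$. By Lemma 3, except with probability $e^{-K^2}$,

$$\sum_{m\le\sigma}D_m(Y_m)\le2\langle a,D_\sigma\rangle+\alpha K^2=O_\delta(\alpha K^2).$$

After a regular round, $z_{m+1}=Y_m$. Each irregular round adds at most $\alpha$, so

$$\sum_{m\le\sigma}D_m(z_m)=O_\delta\big(\alpha(K^2+N)\big).\tag{S13}$$

*Step 2: irregular rounds.* All but at most $N+1$ items of $Z_m$ are among $Y_1,\dots,Y_{m-1}$. Hence

$$p_m\le2\langle P(z_m,\cdot),a\rangle+D_m(z_m)+(N+1)\theta.$$

Summing over $m$ and using (S13),

$$\sum_{m\le\sigma}p_m\le8K^2+O_\delta\big(\alpha(K^2+N)\big).$$

By Lemma 3, $N\le4\sum p_m+K^2$, except with probability $e^{-K^2}$. For small $\alpha$, these two inequalities give $N\le34K^2$ and $\sum p_m\le9K^2$.

*Step 3: spoiled traps.* The threshold $\tau\le1/\delta$ of a good trap $y$ is raised at most once more, when $y$ is first entered from $\operatorname{top}(y)$. Condition on the history at that moment. Let $B$ be the event that some unvisited item has rank in $(\tau,\tau+\delta]$ in row $y$. Let $B'$ be the event that no visited item does. These events are independent.

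By (S4), visited items contribute at most $8\alpha(2+1/\delta)\le\delta/2$ to the sum

$$\sum_x\big[\Lambda_{yx}(\tau+\delta)-\Lambda_{yx}(\tau)\big]=\delta.$$

So $B$ has probability at least $1-e^{-\delta/2}\ge\delta/3$.

The trap can be spoiled only on $B'$. On $B\cap B'$, the search escapes to an unvisited item. The conditional probability of spoiling is therefore at most $3/\delta$ times that of an escape. Each escape ends an irregular round, so there are at most $N$ escapes. Applying Lemma 3 to the spoilings with $\varepsilon=1$ and to the escapes with $\varepsilon=\frac12$ gives

$$N'\le(6/\delta)(2N+4K^2)+K^2,$$

except with probability $2e^{-K^2}$. This proves (S10).

*Step 4: balance of traffic.* Let $Q_x=(P(x,\cdot),q(x,\cdot,\cdot))$, in the Hilbert space with squared norm $\|\cdot\|^2+\|\cdot\|_*^2$. These vectors are nonnegative and have squared norm at most $2\theta$. The martingale

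$$M_m=\sum_{n\le m\wedge\sigma}\Big(Q_{Y_n}-\sum_yP(z_n,y)Q_y\Big)$$

thus has increments of norm at most $2\sqrt\theta$. By (S9), its norm at time $\sigma$ is at most $3K\sqrt\alpha$, except with probability $2e^{-K^2}$.

The subtracted terms sum to $(aP,b_a)$. The sum of the $Q_{Y_n}$ differs from $\sum_{n\le\sigma}Q_{z_n}=(a,b_\nu)$ by a vector of norm at most $2(N+1)\sqrt{2\theta}=O(K\alpha)$. This proves (S11).

*Step 5: the accumulated risk.* A good, unspoiled trap $z_{n+1}\ne w$ contributes at least $\xi_n(z_m)$ to $H_m$. Therefore

$$H_m\ge(1-\delta)\sum_{n<m-1}\kappa(z_n,z_m)-D_m(z_m)-(2N+N'+1)\theta.$$

By (S10) and (S13), the last two terms sum over $m$ to $O_\delta(\alpha K^2)$. Also $\sum2\rho p_m=O(\alpha K^2)$. Since $\kappa$ is symmetric,

$$2\sum_{m\le\sigma}\sum_{n<m-1}\kappa(z_n,z_m)\ge\sum_y\int_\delta^{1/\delta}b_\nu(y,s)^2e^{-s}ds-3\alpha\ge\|b_\nu\|_*^2-2\delta\|a\|^2-3\alpha.$$

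Together with $\|b_\nu\|_*\le\|a\|\le2K$ and (S11), this gives (S12). The exceptional probabilities add up to $9e^{-K^2}$. ∎

### Proof of Theorem 1

Given $\varepsilon>0$, choose $\delta$ and then $\alpha$ sufficiently small. Suppose that $R>T$, that no rank above $u_*$ is used, and that the conclusions of Lemma 4 hold. Then no round up to $T$ is final, so $\sigma=T$ or $\|a\|\ge K$. Lemmas 1 and 4 give

$$\sum_{m\le\sigma}(H_m-2\rho p_m)\ge\min\Big\{\frac{\eta T^2}{2L},\frac{K^2}{12}\Big\}-\varepsilon K^2.$$

Let $f_m$ be the conditional probability that round $m$ is fatal. As $(1-f)e^f\le1$, the process

$$\mathbf 1\{\text{no fatal round up to }m\}\exp\sum_{n\le m}f_n,$$

stopped at $\sigma$, is a supermartingale. So for every $c$,

$$\mathbb P\Big(\text{no fatal round up to }\sigma,\ \sum_{m\le\sigma}f_m\ge c\Big)\le e^{-c}.\tag{S14}$$

With (S5) and (S8) we obtain

$$\mathbb P(R>T)\le\exp\Big(\varepsilon K^2-\min\Big\{\frac{\eta T^2}{2L},\frac{K^2}{12}\Big\}\Big)+9e^{-K^2}+\frac1L.\tag{S15}$$

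This holds whenever $K\ge1$, $T\le K\sqrt L$, and $K\theta\sqrt L$ is below a constant depending only on $\varepsilon$.

For (a), take $T=\lfloor t\sqrt L\rfloor$ and $K\ge\max(1,3t)$, so that the minimum is its first term. Let $L\to\infty$, then $\varepsilon\to0$, and then $K\to\infty$.

For (b), the stronger hypothesis allows $\varepsilon=1/24$ and $K=t$ for all $1\le t\le5\sqrt{\log L}$. In this range,

$$\mathbb P(R>t\sqrt L)\le10e^{-t^2/24}+1/L.\tag{S16}$$

For larger $t$ the probability is at most $11/L$ by monotonicity, and it vanishes for $t\ge\sqrt L$. Thus $R/\sqrt L$ is uniformly integrable. Integrating (a) over $t$ gives (b). ∎

### Solution for flat ensembles: proof of Theorem 2

Fix $t$ and put $T=\lfloor t\sqrt L\rfloor$. Now $\rho=O(\log L/L)$ and $\|a\|\le At$. For $K>At$, the time $\sigma$ is therefore $T$ or the final round, whichever comes first. Since $K$ can be arbitrarily large, Lemma 4 shows that $N$ and, for fixed $\delta$, $N'$ are bounded in probability. It also shows that the left side of (S11) is $o_{\mathbb P}(1)$, meaning that it tends to 0 in probability.

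*Upper bound.* For $L\ge4$, any two rows of $P$ share mass at least $1/(2A)$. So for every vector $f$ with zero sum, $\|fP\|_1\le(1-\frac1{2A})\|f\|_1$, and hence

$$\|f\|_1\le2A\,\|f-fP\|_1.\tag{S17}$$

Taking $f=a-\sigma\mu$ gives $\|f\|_1=o_{\mathbb P}(\sqrt L)$, and thus $\|b_f\|_*\le\theta\sqrt L\,\|f\|_1=o_{\mathbb P}(1)$. Consequently

$$\|b_a\|_*^2=h\sigma^2/L+o_{\mathbb P}(1),\qquad\|b_\nu\|_*^2=h\sigma^2/L+o_{\mathbb P}(1).\tag{S18}$$

Combine (S12), (S14) and (S18) as in the proof of Theorem 1. Letting $L\to\infty$, then $\delta\to0$, and then $K\to\infty$ yields $\mathbb P(R>T)\le e^{-ht^2/2}+o(1)$.

*Lower bound: avoiding the traps.* Put $\xi_n^0(x)=\mathbf 1\{u_{n+1}<v_n\}\,q(x,Y_n,u_{n+1})$. Its mean given $\mathcal F_n$ is the inner product of $q(z_n,\cdot,\cdot)$ and $q(x,\cdot,\cdot)$ associated with $\|\cdot\|_*$. Thresholds only increase, so

$$H_m\le\sum_{n<m-1}\xi_n^0(z_m)+(2N+1)\theta.$$

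Apply Lemma 3 to even and odd $n$, with $s=2\log L$ and $\varepsilon=L^{-1/4}$, and take a union bound over $x$. With (S18) this gives

$$\sum_{m\le\sigma}H_m\le\tfrac12\|b_\nu\|_*^2+o_{\mathbb P}(1)\le ht^2/2+o_{\mathbb P}(1).$$

The product $\prod_{n\le m}\mathbf 1_{E_n^c}/(1-H_n)$ is a martingale of mean 1. Fix $\varepsilon'>0$, and stop it at $\sigma$ or just before $\sum H_n$ would exceed $ht^2/2+\varepsilon'$. Early stopping has probability $o(1)$. Since $H_n\le T\theta\to0$, the stopped martingale is at most $\exp(ht^2/2+\varepsilon'+o(1))$. As $\varepsilon'$ is arbitrary,

$$\mathbb P(\text{no }E_m\text{ occurs for }m\le\sigma)\ge e^{-ht^2/2}-o(1).\tag{S19}$$

*Lower bound: other returns are harmless.* We show that on the event in (S19), apart from probability $o(1)$, no round up to $\sigma$ is final. This implies $R>T$.

The event in (S5) and the two events in Lemma 2, summed over all rounds, have probability $o(1)$. Outside them, and in the absence of $E_m$, the first transition of round $m$ never enters a trap. We may also stop once $N$ exceeds a large constant $N_0$, because $N$ is bounded in probability.

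Let $\ell=\lceil L^{1/4}\rceil$. At round $m$, mark the indices $1$ and $m$, the indices of earlier irregular rounds, and the indices of the items reached by their first transitions. Only $O(N_0\ell)$ indices lie within $2\ell$ of a marked one. A given visited item is entered with rank at most $u_*$ with conditional probability at most $2\rho$. So, except with probability $O(N_0\ell T\rho)=o(1)$, whenever a first transition enters a visited item $z_n$, the index $n$ is more than $2\ell$ from every marked index.

We claim that each such return runs backward for at most $\ell$ steps and then reaches an unvisited item. Assume this for earlier returns. Then rounds $n-\ell-1,\dots,n$ were regular, and each of $z_{n-\ell},\dots,z_n$ had been visited only once. As $z_n$ is not a trap, $\operatorname{top}(z_n)=z_{n-1}$, and the search moves there.

At $z_k$ with $n-\ell\le k<n$, entered from $z_{k+1}$, the search either moves to $z_{k-1}$ or exposes a new pair. None of these transitions has been made before. A new pair leads to a visited item, with rank at most $u_*$, with conditional probability at most $2T\rho$. Over all runs this contributes $O(N_0\ell T\rho)=o(1)$.

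It remains to exclude a run that continues past all of $z_{n-1},\dots,z_{n-\ell}$. Take $\delta=1/(8A)$. Such a run spoils every $z_k$ in this range for which

$$u_k\le\delta,\qquad v_{k-1}>2\delta.\tag{S20}$$

Splitting according to whether round $k-2$ is regular, and using (S1),

$$\mathbb P(k-1\le\sigma,\ v_{k-1}\le2\delta\mid\mathcal F_{k-2})\le2T\theta+\theta\sum_{x,y}\mathbb P(U_{yx}\le2\delta)\le2T\theta+2\delta A\le\tfrac12.$$

Also $u_k\le\delta$ has conditional probability at least $\delta/2$. If conditions on unplayed rounds are counted as satisfied, (S20) thus has probability at least $\delta/4$ given $\mathcal F_{k-2}$.

Apply Lemma 3 to every third $k$ and take a union bound over windows. With probability $1-o(1)$, every window of $\ell$ played rounds contains at least $c\ell$ indices satisfying (S20), where $c>0$ depends only on $A$. A long run would then force $N'\ge c\ell$, which has probability $o(1)$. This proves the claim, and with it the first formula in (6).

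Since $b_\mu\le\theta$ and $\mu\le\theta$, Lemma 1 gives $\eta-o(1)\le h\le A^2$. The formula for the mean now follows from the uniform integrability established after (S16).

*The case of equality.* We must show that $h\to\frac13$ if and only if $r\to\frac12$. If $h\to\frac13$, then $\eta\to\frac13$, and (S3) gives $r\to\frac12$.

Conversely, suppose that $r\to\frac12$. By (S3),

$$\sum_{x,y}\mathbb E(W_{xy}-W_{yx})^2\le2L\left(\tfrac12+\theta-r\right)=o(L).$$

For $W,W'\ge0$ and $\varepsilon>0$, considering whether $\max(W,W')$ exceeds $\varepsilon$ shows that

$$|W-W'|\le\varepsilon^{-2}(W-W')^2+\varepsilon(W+W')+W\mathbf 1_{W\le\varepsilon}+W'\mathbf 1_{W'\le\varepsilon}.$$

By (S1) and (S2), $\sum_y\mathbb E[W_{xy};W_{xy}\le\varepsilon]\le\varepsilon$. Hence $\sum_{x,y}\mathbb E|W_{xy}-W_{yx}|\le o(L)+4\varepsilon L$ for every $\varepsilon$, so this sum is $o(L)$. Now compare

$$b_{\mathbf 1}(y,s)=\sum_x\mathbb E[W_{xy};U_{yx}>s]\qquad\text{with}\qquad e^{-s}=\sum_x\mathbb E[W_{yx};U_{yx}>s].$$

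We obtain $\sum_y\sup_s|b_{\mathbf 1}(y,s)-e^{-s}|=o(L)$. At $s=0$ this gives $\|\mathbf 1P-\mathbf 1\|_1=o(L)$, so $\|L\mu-\mathbf 1\|_1=o(L)$ by (S17). It follows that $\sum_y\sup_s|b_{L\mu}(y,s)-e^{-s}|=o(L)$ as well. As $b_{L\mu}\le A$,

$$h=\frac1L\|b_{L\mu}\|_*^2\longrightarrow\int_0^\infty e^{-3s}ds=\frac13.$$

Finally, if $S$ is symmetric and all the $F_x$ coincide, then $U_{xy}=U_{yx}$. By (S1)–(S3),

$$Lr\ge\sum_{x,y}\mathbb E\big[W_{xy}e^{-U_{xy}}\big]=L/2,$$

and therefore $r\to\frac12$. ∎
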